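# A Short Proof of the Regret Bound for Exploration-Free Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** greedy algorithms, linear Bellman completeness, covariate diversity, regret.

## Summary

Civitavecchia & Papini (2025) showed that greedy Least-Squares Value Iteration (LSVI) has regret $\mathcal O(H^3\sqrt{dK/\lambda_0}\log(K/\delta))$ in linear Bellman complete MDPs with diverse features. We give a short, self-contained proof for the same algorithm under the same assumptions. Its probabilistic part needs only the inequality $e^x\le 1+x+x^2$ on $[-1,1]$, Markov's inequality, and the volume of a rescaled convex set. The resulting bound is explicit and saves a factor $H$, up to logarithms.

## Contribution(s)

1. An elementary proof of the regret bound for greedy LSVI under covariate diversity.

   **Context:** The original proof combines a self-normalized inequality, a covering argument and matrix concentration. We use one scalar exponential moment, made uniform by a volume argument of Blum & Kalai (1999).

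2. From the same proof, an any-time bound $\widetilde{\mathcal O}(H^2\sqrt{dK/\lambda_0})$ with no burn-in phase, and its extension to misspecified models.

   **Context:** These imply Theorem 3.4, Corollary 3.5 and Theorem 3.7 of Civitavecchia & Papini (2025). The factor $H$ is saved by a classical Bellman-residual bound (Williams & Baird, 1993).

## Abstract

We reprove the theorem of Civitavecchia and Papini that greedy LSVI has square-root regret under linear Bellman completeness and covariate diversity. We insert the diversity condition directly into an exponential moment of the excess squared loss. One estimate then accounts for both the transition noise and the coverage of the data, so the empirical covariance matrix never has to be studied. With $K$ episodes, horizon $H$, dimension $d$ and diversity constant $\lambda_0$, the proof gives regret $\widetilde{\mathcal O}(H^2\sqrt{dK/\lambda_0})$.

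## 1 INTRODUCTION

An agent that always follows its current value estimate can still learn if the environment supplies varied data. Bastani et al. (2021) and Kannan et al. (2018) made this precise for linear contextual bandits. Civitavecchia & Papini (2025) did so for Markov Decision Processes (MDPs) with linear Bellman completeness, proving that LSVI needs no exploration when the features are diverse enough.

Their analysis is built around the empirical covariance matrix. It first bounds the regression error in the norm defined by that matrix. This uses a lemma of Zanette et al. (2020), which rests on a self-normalized martingale inequality and a cover of the value functions. It then bounds the smallest eigenvalue of the matrix by the matrix Azuma inequality (Tropp, 2012).

Both steps can be bypassed. The least-squares estimate has a regularized loss no larger than that of the true Bellman backup. Under diversity, a fixed parameter far from the backup is exponentially unlikely to fit the data that well, as a scalar computation shows. If any one parameter fits well, so does a small copy of the parameter set around it. It therefore suffices to control a single average over the parameters.

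Section 2 fixes the setting, and Section 3 states the algorithm, assumptions and results. Section 4 derives the main theorem from two lemmas, whose proofs in Appendices A and B use no result from the literature. Section 5 compares the argument with earlier ones and credits its ingredients.

## 2 PRELIMINARIES

We use the model of Civitavecchia & Papini (2025).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the supremum norm of a function. Logarithms are natural. Rewards, features and policies are measurable.

### 2.1 Markov Decision Processes

The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, horizon $H$, transition kernels $\mathbb P_h$, rewards $r_h:\mathcal S\times\mathcal A\to[-1,1]$, and initial distribution $\mu$. We abbreviate
$$(\mathbb P_hV)(s,a)=\mathbb E_{s'\sim\mathbb P_h(\cdot|s,a)}[V(s')].$$

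A deterministic policy $\pi$ generates an episode by $s_1\sim\mu$, $a_h=\pi_h(s_h)$ and $s_{h+1}\sim\mathbb P_h(\cdot|s_h,a_h)$. We write $\mathbb E_\pi$ for the corresponding expectation, and set
$$V_1^\pi(s)=\mathbb E_\pi\Big[\sum_{h=1}^H r_h(s_h,a_h)\,\Big|\,s_1=s\Big],\qquad V_1^*=\sup_\pi V_1^\pi .$$
An agent playing $\pi_k$ in episode $k$ has regret
$$R(K)=\sum_{k=1}^K\mathbb E_{s\sim\mu}\big[V_1^*(s)-V_1^{\pi_k}(s)\big].$$
Each summand is at most $2H$.

### 2.2 Linear Bellman Completeness

Given features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, define
$$Q_w(s,a)=\langle\phi(s,a),w\rangle,\qquad V_w(s)=\max_aQ_w(s,a),\qquad \mathcal W=\{w\in\mathbb R^d:\|Q_w\|_\infty\le H\}.$$
The set $\mathcal W$ is closed, convex and symmetric about the origin.

**Assumption 2.1** (Linear Bellman completeness). *For each $h\in[H]$ and $w\in\mathcal W$, some $\mathcal T_hw\in\mathcal W$ satisfies $Q_{\mathcal T_hw}=r_h+\mathbb P_hV_w$.*

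## 3 GREEDY LEARNING

### 3.1 Algorithm

Fix $\lambda>0$; the original analysis takes $\lambda=1$. Before episode $k$, LSVI sets $\widehat w^k_{H+1}=0$ and computes, for $h=H,\dots,1$,
$$\widehat w_h^k=\operatorname*{argmin}_{v\in\mathcal W}\ \sum_{\tau=1}^{k-1}\Big(Q_v(s_h^\tau,a_h^\tau)-r_h(s_h^\tau,a_h^\tau)-V_{\widehat w_{h+1}^k}(s_{h+1}^\tau)\Big)^2+\lambda\|v\|^2. \tag{1}$$
It then plays the policy $\pi_k$ that is greedy for $Q_{\widehat w_h^k}$ at each step $h$, breaking ties by a fixed rule.

This is Algorithm 1 of Civitavecchia & Papini (2025). Their pseudocode projects the unconstrained minimizer $\widetilde w$ onto $\mathcal W$ in the norm of the regularized covariance matrix $\Sigma$. That projection solves (1), because the objective equals $(v-\widetilde w)^\top\Sigma(v-\widetilde w)$ plus a constant.

### 3.2 Assumptions

**Assumption 3.1** (Boundedness). *We have $\|\phi(s,a)\|\le\phi_{\max}$ for all $s,a$, and $\|w\|\le w_{\max}$ for all $w\in\mathcal W$.*

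In particular, $\mathcal W$ is compact and contains a ball of radius $H/\phi_{\max}$, so its volume is finite and positive.

**Assumption 3.2** (Covariate diversity). *For some $\lambda_0>0$, every policy $\pi$, every $w\in\mathcal W$ and every $h\in[H]$,*
$$\mathbb E_\pi\Big[\phi(s_h,a_h)\phi(s_h,a_h)^\top\,\mathbb I\{Q_w(s_h,a_h)\ge V_w(s_h)\}\Big]\succeq\lambda_0I.$$

Dropping the indicator gives
$$\mathbb E_\pi\big[Q_u(s_h,a_h)^2\big]\ge\lambda_0\|u\|^2\qquad\text{for all }u\in\mathbb R^d. \tag{2}$$
We use only (2), and only for the policies that LSVI plays.

### 3.3 Regret under Covariate Diversity

For $\delta\in(0,1)$, set
$$L_k=4+(2d+2)\log k+\log(H/\delta),\qquad \beta_k=32H^2L_k+2\lambda w_{\max}^2 .$$

**Theorem 3.3.** *Let Assumptions 2.1, 3.1 and 3.2 hold. With probability at least $1-\delta$, simultaneously for all $K\ge1$,*
$$R(K)\le 2H+4H\phi_{\max}\sqrt{\frac{\beta_KK}{\lambda_0}}. \tag{3}$$

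To recover the original statement, let $K\ge2$ and suppress $\phi_{\max}$, $w_{\max}$ and $\lambda$, as that statement does. The second term of (3) dominates the first, since (2) forces $\lambda_0\le\phi_{\max}^2$. Hence
$$R(K)=\mathcal O\left(H^2\sqrt{\frac{dK\log(HK/\delta)}{\lambda_0}}\right).$$
Because $\sqrt{\log(HK/\delta)}=\mathcal O(H\log(K/\delta))$, this gives
$$R(K)=\mathcal O\left(H^3\sqrt{\frac{dK}{\lambda_0}}\,\log(K/\delta)\right),$$
which is Theorem 3.4 of Civitavecchia & Papini (2025). Nothing is lost in the suppressed quantities. Their proof has the same prefactor $\phi_{\max}$, and it multiplies $w_{\max}$ by $H^2$ where (3) multiplies it by $H$.

**Corollary 3.4.** *In the setting of Theorem 3.3, for $K\ge2$,*
$$\mathbb E[R(K)]=\mathcal O\Big(H^2\sqrt{dK\log(HK)/\lambda_0}\Big).$$

### 3.4 Misspecification

The argument also tolerates an inherent Bellman error in the sense of Zanette et al. (2020).

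**Assumption 3.5.** *For each $h\in[H]$ and $w\in\mathcal W$, we have $\inf_{v\in\mathcal W}\|Q_v-r_h-\mathbb P_hV_w\|_\infty\le\zeta$.*

**Theorem 3.6.** *Let Assumptions 3.1, 3.2 and 3.5 hold. With probability at least $1-\delta$, simultaneously for all $K\ge1$,*
$$R(K)\le 2H+8H\phi_{\max}\sqrt{\frac{\beta_KK}{\lambda_0}}+\frac{6H\phi_{\max}\zeta K}{\sqrt{\lambda_0}}+2H\zeta K .$$

## 4 ANALYSIS

The proof uses one probabilistic lemma and one deterministic lemma. For a step $h$, which we leave implicit, and for $u,w\in\mathcal W$, define
$$g_\tau(u)=\frac{Q_u(s_h^\tau,a_h^\tau)}{H},\qquad \xi_\tau(w)=\frac{V_w(s_{h+1}^\tau)-(\mathbb P_hV_w)(s_h^\tau,a_h^\tau)}{H},\qquad m(u)=\frac{\sqrt{\lambda_0}\,\|u\|}{H}.$$
Think of $u$ as a parameter error. Then $m(u)$ is its size, $g_\tau(u)$ is its effect on the prediction in episode $\tau$, and $\xi_\tau(w)$ is the noise in the regression target. The first lemma says that a large error causes a large excess squared loss.

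**Lemma 4.1.** *Let Assumptions 3.1 and 3.2 hold. With probability at least $1-\delta$, for all $n\ge1$, $h\in[H]$ and $u,w\in\mathcal W$,*
$$n\,m(u)^2\le 8L_{n+1}+2\sum_{\tau=1}^ng_\tau(u)\big(g_\tau(u)-\xi_\tau(w)\big).$$

The second says that small Bellman residuals make the greedy policy nearly optimal.

**Lemma 4.2.** *Let $w_1,\dots,w_H\in\mathcal W$ and $w_{H+1}=0$, and let $\pi$ be greedy for $Q_{w_h}$ at each step $h$. For every state $s$,*
$$V_1^*(s)-V_1^\pi(s)\le2\sum_{h=1}^H\big\|Q_{w_h}-r_h-\mathbb P_hV_{w_{h+1}}\big\|_\infty .$$

*Proof of Theorem 3.3.* Work on the event of Lemma 4.1. Fix $h$ and $k=n+1\ge2$, and put
$$w=\widehat w_{h+1}^k,\qquad u=\tfrac12\big(\widehat w_h^k-\mathcal T_hw\big).$$
Then $u\in\mathcal W$, since $\mathcal W$ is convex and symmetric. Write $g_\tau=g_\tau(u)$ and $\xi_\tau=\xi_\tau(w)$.

The expression squared in (1) equals $H(2g_\tau-\xi_\tau)$ at the minimizer $v=\widehat w_h^k$. It equals $-H\xi_\tau$ at the feasible point $v=\mathcal T_hw$. Comparing the two objective values gives
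$$4H^2\sum_{\tau=1}^ng_\tau(g_\tau-\xi_\tau)=H^2\sum_{\tau=1}^n\big[(2g_\tau-\xi_\tau)^2-\xi_\tau^2\big]\le\lambda w_{\max}^2 .$$
Lemma 4.1 holds for all pairs at once, so it applies to the data-dependent pair $(u,w)$:
$$n\lambda_0\big\|\widehat w_h^k-\mathcal T_hw\big\|^2=4H^2n\,m(u)^2\le32H^2L_k+2\lambda w_{\max}^2=\beta_k .$$
By Cauchy–Schwarz, each Bellman residual in episode $k$ is therefore at most $\phi_{\max}\sqrt{\beta_k/(n\lambda_0)}$ in supremum norm. Charge $2H$ to the first episode and apply Lemma 4.2 to the others:
$$R(K)\le2H+2H\phi_{\max}\sqrt{\frac{\beta_K}{\lambda_0}}\ \sum_{n=1}^{K-1}\frac1{\sqrt n}\le2H+4H\phi_{\max}\sqrt{\frac{\beta_KK}{\lambda_0}}.\qquad\square$$

## 5 RELATED WORKS

The closest work is Civitavecchia & Papini (2025), to whom the diversity condition and the theorem are due. Theirs is the only earlier proof of the theorem that we know. The two arguments compare as follows.

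| Task | Original proof | This proof |
|---|---|---|
| Use the estimator | Closed-form ridge solution, error decomposition, contraction of the projection | Compare two values of (1) |
| Control the noise | Self-normalized martingale inequality | $e^x\le1+x+x^2$ |
| Use diversity | Matrix Azuma inequality | Insert (2) into the same computation |
| Allow data-dependent targets | Cover of the value functions | Volume of a rescaled set |
| Pass to regret | Backward induction, then a performance difference lemma | One telescoping sum |

The original eigenvalue bound becomes informative only after roughly $\phi_{\max}^4/\lambda_0^2$ episodes. Lemma 4.1 has no such threshold, so no initial phase needs separate treatment.

### 5.1 Learning without Exploration

The bandit results behind this line of work are those of Bastani et al. (2021) and Kannan et al. (2018). More recently, Saravanan & Salla (2026) identified an information-theoretic obstruction to greedy LSVI, which they call a decoy. Liang et al. (2026) proved regret bounds for pure exploitation in exogenous MDPs. These works study other conditions for greedy learning, whereas we keep the hypotheses fixed and simplify the proof.

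### 5.2 Proof Techniques

The individual ideas we use are known. Our contribution is to combine them into a direct proof of this theorem.

Comparing squared losses with the Bellman backup is standard for fitted value iteration (Chen & Jiang, 2019). Jin et al. (2021) and Dann et al. (2022) use it with adaptively collected data, the latter for myopic exploration. Their analyses, designed for general function classes, use Freedman-type inequalities and covering numbers. They could be adapted to give an estimate like Lemma 4.1. Appendix A needs neither tool, although its first step is the elementary computation that underlies such inequalities (see Beygelzimer et al., 2011).

Placing the population error inside an exponential moment follows the information-theoretic approach of Zhang (2006). Ziemann (2024) uses that approach to avoid lower-tail estimates in linear autoregression.

Averaging exponential moments over a parameter is the method of mixtures, which also underlies self-normalized bounds (Abbasi-Yadkori et al., 2011). Passing from an average to a maximum by shrinking a convex set toward a point is the argument of Blum & Kalai (1999) for universal portfolios, also used by Hazan et al. (2007).

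Lemma 4.2 is the finite-horizon form of a bound of Williams & Baird (1993). For the telescoping proof, see Xie & Jiang (2020).

## 6 CONCLUSION

The regret bound for greedy LSVI follows from a comparison of two squared losses, one averaged exponential moment and a telescoping sum. Diversity enters only through the scalar inequality (2). The proof also lowers the horizon dependence from $H^3$ to $H^2$, up to logarithms. We make no claim that $H^2$ is optimal.

# Supplementary Materials

## A Proof of Lemma 4.1

On $\mathcal W$ we have $|g_\tau|\le1$ and $|\xi_\tau|\le2$, and (2) gives $0\le m\le1$. For $z=(u,w)\in\mathcal W^2$, set
$$X_\tau=\tfrac14\,g_\tau(u)\big(\xi_\tau(w)-g_\tau(u)\big),\qquad F_{n,h}(z)=\sum_{\tau=1}^n\Big(X_\tau+\tfrac18m(u)^2\Big).$$
The inequality to be proved is $F_{n,h}(z)\le L_{n+1}$.

**A fixed point $z$.** Condition on the history up to and including $(s_h^\tau,a_h^\tau)$. Then $g_\tau$ is known. The variable $\xi_\tau$ is obtained by centering a $[-1,1]$-valued variable, so it has mean zero and variance at most one. Hence $X_\tau$ has conditional mean $-g_\tau^2/4$ and conditional second moment at most $g_\tau^2(1+g_\tau^2)/16\le g_\tau^2/8$.

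Let $\mathbb E_\tau$ denote expectation given the first $\tau-1$ episodes, which determine $\pi_\tau$. Since $|X_\tau|\le1$, we have $e^{X_\tau}\le1+X_\tau+X_\tau^2$. Together with (2), this gives
$$\mathbb E_\tau\big[e^{X_\tau}\big]\le1-\tfrac18\mathbb E_\tau\big[g_\tau^2\big]\le1-\tfrac18m(u)^2\le e^{-m(u)^2/8}.$$
Conditioning successively for $\tau=n,\dots,1$ yields $\mathbb E\big[e^{F_{n,h}(z)}\big]\le1$.

**The average over $z$.** Let $\nu$ be the uniform probability measure on $\mathcal W^2\subset\mathbb R^{2d}$. Exchanging the integrals gives $\mathbb E\int e^{F_{n,h}}d\nu\le1$. Apply Markov's inequality and a union bound, using $\sum_{n\ge1}\frac1{n(n+1)}=1$. With probability at least $1-\delta$,
$$\int e^{F_{n,h}}\,d\nu\le\frac{Hn(n+1)}{\delta}\qquad\text{for all }n\ge1,\ h\in[H]. \tag{4}$$

**Every $z$.** Assume (4), and take any $n$, $h$ and $z\in\mathcal W^2$. By convexity, the set
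$$B=\big(1-\tfrac1n\big)z+\tfrac1n\mathcal W^2$$
lies in $\mathcal W^2$, and $\nu(B)=n^{-2d}$.

Moving from $z$ to a point of $B$ changes each of $u$ and $w$ by an element of $\frac2n\mathcal W$. So $g_\tau(u)$, $m(u)$ and every value $V_w(s)/H$ change by at most $2/n$, and $\xi_\tau(w)$ changes by at most $4/n$. It follows that $g_\tau\xi_\tau$ changes by at most $8/n$, while $g_\tau^2$ and $m^2$ change by at most $4/n$. Summing over $\tau$, the function $F_{n,h}$ changes by at most $\frac84+\frac44+\frac48<4$.

Restricting the integral in (4) to $B$ now gives
$$n^{-2d}\,e^{F_{n,h}(z)-4}\le\frac{Hn(n+1)}{\delta}.$$
Taking logarithms, $F_{n,h}(z)\le L_{n+1}$. $\square$

## B Proof of Lemma 4.2

Let $e_h=Q_{w_h}-r_h-\mathbb P_hV_{w_{h+1}}$ and $\varepsilon=\sum_h\|e_h\|_\infty$. For any policy $\pi'$ started at $s_1=s$,
$$\mathbb E_{\pi'}\sum_{h=1}^H(r_h+e_h)(s_h,a_h)=\mathbb E_{\pi'}\sum_{h=1}^H\big[Q_{w_h}(s_h,a_h)-V_{w_{h+1}}(s_{h+1})\big]\le V_{w_1}(s).$$
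The last step uses $Q_{w_h}(s_h,a_h)\le V_{w_h}(s_h)$ and telescopes. It is an equality for the greedy policy $\pi$. Thus $V_1^*(s)\le V_{w_1}(s)+\varepsilon$ and $V_1^\pi(s)\ge V_{w_1}(s)-\varepsilon$. Subtracting proves the lemma. $\square$

## C Other Proofs

*Proof of Corollary 3.4.* Apply Theorem 3.3 with $\delta=1/K$. Since $R(K)\le2HK$ always, the failure event contributes at most $2H$ to the expectation. $\square$

*Proof of Theorem 3.6.* Neither lemma uses Bellman completeness. Work on the event of Lemma 4.1, fix $h$ and $k=n+1\ge2$, and let $w=\widehat w_{h+1}^k$. By compactness, some $v\in\mathcal W$ satisfies $\|Q_v-r_h-\mathbb P_hV_w\|_\infty\le\zeta$. Put
$$u=\tfrac14\big(\widehat w_h^k-v\big)\in\mathcal W,\qquad b_\tau=\frac{(r_h+\mathbb P_hV_w-Q_v)(s_h^\tau,a_h^\tau)}{H},$$
so that $|b_\tau|\le\zeta/H$. Write $g_\tau=g_\tau(u)$ and $\xi_\tau=\xi_\tau(w)$.

The $\tau$-th squared loss of $\widehat w_h^k$ in (1), minus that of $v$, is $H^2$ times
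$$(4g_\tau-\xi_\tau-b_\tau)^2-(\xi_\tau+b_\tau)^2=8g_\tau(g_\tau-\xi_\tau)+2(2g_\tau-b_\tau)^2-2b_\tau^2 .$$
Optimality in (1) therefore gives
$$8H^2\sum_{\tau=1}^n g_\tau(g_\tau-\xi_\tau)\le\lambda w_{\max}^2+2n\zeta^2.$$
By Lemma 4.1,
$$n\lambda_0\big\|\widehat w_h^k-v\big\|^2=16H^2n\,m(u)^2\le4\beta_k+8n\zeta^2 .$$
Consequently,
$$\big\|Q_{\widehat w_h^k}-r_h-\mathbb P_hV_w\big\|_\infty\le2\phi_{\max}\sqrt{\frac{\beta_k}{n\lambda_0}}+\frac{3\phi_{\max}\zeta}{\sqrt{\lambda_0}}+\zeta .$$
Apply Lemma 4.2 and sum over episodes as in the proof of Theorem 3.3. $\square$
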